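\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[onehalfspacing]{setspace}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\setlist{noitemsep, topsep=1ex, parsep=1ex}
\allowdisplaybreaks

\newcommand{\gap}{\vspace{1ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
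\newcommand{\bfz}{\mathbf{z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ip}[2]{\left< #1,\, #2 \right>}
\newcommand{\set}[2]{\left\lbrace #1 \, : \, #2 \right\rbrace}

\title{Limits of the transfer principle for uniformly quasiconvex spectral functions on Euclidean Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Strict and strong quasiconvexity are known to pass from a symmetric function $f$ to the spectral function $G = f \circ \lambda$ on a Euclidean Jordan algebra. We show that uniform quasiconvexity, which lies between them, does not. In every nonassociative algebra of rank $n$, the transfer fails for a continuous $f$ defined on all of $\Rn$. For a quasiconvex $f$ on a domain of diameter $D$, we prove that the midpoint moduli satisfy $\delta_G(t) \geq \delta_f(D - \sqrt{D^2 - t^2})$ for $0 < t \leq D$. In every nonassociative algebra, a single $f$ gives equality for all such $t$ and turns a quadratic modulus into one of quartic order. In the same algebras, for $p \geq 2$ and $1 \leq \theta \leq p$, a gain of order $[\alpha(1-\alpha)]^{\theta} \norm{u - v}^p$ in the quasiconvexity inequality transfers up to a constant factor if and only if $p \geq 2\theta$. Strong quasiconvexity lies on the boundary of this range.
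\end{abstract}

\section{Introduction}

Many objective functions in semidefinite and second-order cone programming depend on their argument only through its eigenvalues. On a Euclidean Jordan algebra $\V$ of rank $n$, such a \emph{spectral function} is written $G = f \circ \lambda$, with $f$ a symmetric function of $n$ real variables. A \emph{transfer principle} allows a property of $G$ to be checked on $f$.

\gap
Transfer principles for convexity go back to Lewis \cite{lewis} for Hermitian matrices, and to Baes \cite{baes} and Jeong and Gowda \cite{jeong-gowda} for Euclidean Jordan algebras. Jeong and Sossa \cite{jeong-sossa} treated strict convexity. For norms, the lifting of uniform convexity from sequences to operators has a literature of its own; see \cite{tomczak, czerwinska-kaminska}. The work closest to ours is that of Jeong \cite{jeong}, who proved, among other results, that strict quasiconvexity transfers and that strong quasiconvexity transfers with the same constant.

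\gap
Between these two properties lie the uniformly quasiconvex functions \cite{polyak, vnc}. Their midpoint variants, studied in \cite{tabor, grelier-raja}, already control the growth of a function near its minimizer on any convex feasible set. Since both ends of the scale transfer, one might expect the same of the intermediate notions. However, the proof in \cite{jeong} telescopes differences of squared norms, and so depends on the gain in the quasiconvexity inequality being a multiple of $\alpha(1-\alpha)\norm{u-v}^2$.

\gap
In this paper, we determine how far that theorem extends. For every symmetric quasiconvex $f$, we prove two lower bounds for the modulus of $G$, neither of which depends on the rank (Theorem \ref{thm:transfer}). The first holds on arbitrary convex symmetric domains. The second requires a bounded domain. We then show, in every algebra other than $\Rn$ itself, that the second bound is attained at midpoints, and that the first is optimal up to a factor $\sqrt{6}$ in the distance for the modulus of any continuous quasiconvex function on $\Rn$ (Theorem \ref{thm:sharp}). In the same algebras, uniform quasiconvexity can be lost entirely on an unbounded domain (Theorem \ref{thm:failure}). Moreover, for $p \geq 2$ and $1 \leq \theta \leq p$, the gain $[\alpha(1-\alpha)]^{\theta}\norm{u-v}^p$ transfers up to a constant exactly when $p \geq 2\theta$ (Corollary \ref{cor:classification}).

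\gap
The proofs compare the chords meeting a slice of a symmetric convex set with the chords meeting the corresponding slice of its spectral set. Slices are a standard tool for uniform convexity; see, for instance, \cite{grelier-raja}. The exact bound comes from a differential inequality, which we derive from the commutation principle of Ram{\'i}rez, Seeger, and Sossa \cite{rss} and Lidskii's inequality. Commutation and Lidskii's inequality also appear together, for a different purpose, in \cite{massey-rios-sossa}.

\gap
Section 2 collects the facts and definitions that we need. Section 3 proves the transfer principles, and Section 4 contains the examples showing their limits.

\section{Preliminaries}

We write $b_1, \ldots, b_n$ for the standard basis of $\Rn$. A set or a function is \emph{symmetric} if it is invariant under permutations of the coordinates. The majorization $u \prec v$ holds exactly when $u$ is a convex combination of rearrangements of $v$; see \cite{marshall-olkin-arnold}.

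\subsection{Euclidean Jordan algebras}

Our reference is \cite{faraut-koranyi}. Let $\V$ be a Euclidean Jordan algebra of rank $n$, equipped with $\ip{\bfx}{\bfy} = \tr(\bfx \circ \bfy)$. The vector $\lambda(\bfx)$ lists the eigenvalues of $\bfx$ in decreasing order, and $\norm{\lambda(\bfx)} = \norm{\bfx}$. The algebra is associative only when it is isomorphic to $\Rn$ with the componentwise product. If $Q \subseteq \Rn$ is symmetric and convex, then $\lambda^{-1}(Q)$ is convex \cite{baes, jeong-gowda}.

\gap
Fix a Jordan frame $\{\bfe_1, \ldots, \bfe_n\}$, and put $\hat{u} = \sum_i u_i \bfe_i$ for $u \in \Rn$. The inner products between two Jordan frames form a doubly stochastic matrix. By Birkhoff's theorem, for each $\bfx \in \V$ there is therefore a random rearrangement $\xi$ of $\lambda(\bfx)$ with $\E \xi_i = \ip{\bfx}{\bfe_i}$ for all $i$. Hence
\begin{equation} \label{eq:birkhoff}
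\ip{\bfx}{\hat{u}} = \E \ip{\xi}{u} \quad \text{and} \quad \norm{\bfx - \hat{u}}^2 = \E \norm{\xi - u}^2 \qquad \text{for all } u \in \Rn.
\end{equation}
Since the frame is arbitrary, $\diam \lambda^{-1}(Q) \leq \diam Q$ for every symmetric set $Q$.

\gap
Two elements \emph{operator commute} if and only if they are diagonal in a common Jordan frame. Let $\bfa = \sum_j \nu_j \bfc_j$ be the spectral decomposition of $\bfa$ with distinct $\nu_j$. Then every element that operator commutes with $\bfa$ lies in the direct sum of the subalgebras $\V(\bfc_j, 1) = \set{\bfx}{\bfc_j \circ \bfx = \bfx}$. Jordan frames of these subalgebras together form a Jordan frame of $\V$.

\begin{proposition}[commutation principle \cite{rss}] \label{prop:commutation}
Let $K \subseteq \Rn$ be symmetric and $\Theta : \V \to \R$ be Fr{\'e}chet differentiable. If $\bfx$ maximizes $\Theta$ over $\lambda^{-1}(K)$, then $\bfx$ and $\nabla \Theta(\bfx)$ operator commute.
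\end{proposition}

\begin{proposition}[Lidskii's inequality {\cite[Theorem 5.1]{jeong-jung-lim}}] \label{prop:lidskii}
For all $\bfx, \bfy \in \V$, we have $\lambda(\bfx + \bfy) - \lambda(\bfx) \prec \lambda(\bfy)$.
\end{proposition}

\subsection{Uniform quasiconvexity and its variants}

A real-valued function $h$ on a convex subset of a Euclidean space is \emph{quasiconvex} if its sublevel sets are convex. For $\alpha \in (0, \frac12]$ and $t > 0$, the \emph{modulus} of such a function is
\[ \omega_h(\alpha, t) = \inf \set{\max\{h(u), h(v)\} - h\big((1-\alpha)u + \alpha v\big)}{\norm{u - v} \geq t}, \]
where $u, v$ range over the domain and $\inf \emptyset = \infty$. The \emph{midpoint modulus} is $\delta_h(t) = \omega_h(\frac12, t)$. From now on, $\alpha$ always lies in $(0, \frac12]$.

\begin{definition}
Let $h$ be quasiconvex.
\begin{itemize}
\item[(a)] $h$ is \emph{uniformly midquasiconvex} if $\delta_h(t) > 0$ for all $t > 0$.
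\item[(b)] $h$ is \emph{uniformly quasiconvex} if there is a positive function $\varphi$ with $\omega_h(\alpha, t) \geq \alpha(1-\alpha)\varphi(t)$ for all $\alpha$ and $t$.
\item[(c)] For $\theta, p, \mu > 0$, $h$ is \emph{of type $(\theta, p)$ with constant $\mu$} if $\omega_h(\alpha, t) \geq \mu [\alpha(1-\alpha)]^{\theta} t^p$ for all $\alpha$ and $t$.
\end{itemize}
\end{definition}

Condition (a) is the notion used in \cite{grelier-raja}, and (b) follows \cite{vnc}. Type $(1, 2)$ is strong quasiconvexity, for which see the survey \cite{grad-lara-marcavillaca}. The point $(1-\alpha)u + \alpha v$ is the midpoint of $u$ and $(1-2\alpha)u + 2\alpha v$, so $\omega_h(\alpha, t) \geq \delta_h(2\alpha t)$. Thus $h$ is of type $(p, p)$ exactly when $\delta_h(t) \geq c t^p$ for some $c > 0$, that is, when it is $p$-strongly midquasiconvex in the sense of \cite{tabor}. The same inequality gives the last implication in the chain
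\[ \text{strongly quasiconvex} \implies \text{(b)} \implies \text{(a)} \implies \text{strictly quasiconvex}. \]

We use two elementary facts. First, if $h = \sup_k h_k$ is finite-valued and each $h_k$ is quasiconvex, then
\begin{equation} \label{eq:sup}
h \text{ is quasiconvex} \quad \text{and} \quad \omega_h \geq \inf_k \omega_{h_k}.
\end{equation}
Second, for $p \geq 2$,
\begin{equation} \label{eq:clarkson}
\norm{(1-\alpha)u + \alpha v}^p \leq (1-\alpha)\norm{u}^p + \alpha \norm{v}^p - 2^{1-p} \alpha \norm{u - v}^p.
\end{equation}
For $\alpha = \frac12$, this follows by raising the parallelogram law to the power $p/2$. The general case follows by convexity on the segment from $u$ to $(u+v)/2$.

\section{Transfer principles for uniform quasiconvexity}

We begin with two lemmas on slices. Let $K \subseteq \Rn$ be a nonempty compact convex symmetric set, and let $\K = \lambda^{-1}(K)$. Fix a Jordan frame and a vector $g \in \Rn$. Let $M$ be the maximum of $\ip{g}{\cdot}$ over $K$, attained at $o \in K$. Define the \emph{depth} of $u \in K$ and of $\bfx \in \K$ by
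\[ d(u) = M - \ip{g}{u} \quad \text{and} \quad d(\bfx) = M - \ip{\hat{g}}{\bfx}. \]
By \eqref{eq:birkhoff}, $d(\bfx) = \E\, d(\xi) \geq 0$.

\begin{lemma} \label{lem:power}
Let $\rho > 0$. Suppose that $\beta(1-\beta)\norm{u - v}^2 \leq \rho$ whenever $\beta \in (0, \alpha]$, $u, v \in K$, and $d((1-\beta)u + \beta v) \leq 1$. Then $\alpha(1-\alpha)\norm{\bfx - \bfy}^2 < 6\rho$ whenever $\bfx, \bfy \in \K$ and $d((1-\alpha)\bfx + \alpha \bfy) \leq 1$.
\end{lemma}

\begin{proof}
Put $N = \frac{1}{\alpha(1-\alpha)}$. Given $v \in K$, take $\beta = \alpha$ if $d(v) \leq 1/\alpha$, and $\beta = 1/d(v)$ otherwise. Then $d((1-\beta)o + \beta v) \leq 1$, so
\[ \norm{v - o}^2 \leq \rho \Big( \frac{1}{\beta} + \frac{1}{1-\beta} \Big) \leq \rho \big( N + d(v) \big). \]
Averaging with \eqref{eq:birkhoff} gives $\norm{\bfx - \hat{o}}^2 \leq \rho(N + d(\bfx))$, and likewise for $\bfy$. Since $d(\bfx) + d(\bfy) \leq 1/\alpha < N$, we obtain
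\[ \norm{\bfx - \bfy}^2 \leq 2\norm{\bfx - \hat{o}}^2 + 2\norm{\bfy - \hat{o}}^2 < 6 \rho N. \qedhere \]
\end{proof}

The next lemma keeps the weight $\alpha$ fixed and uses the diameter of $K$.

\begin{lemma} \label{lem:length}
Let $\diam K \leq D$ and $0 < \eta < D$. Suppose that $\norm{u - v} \leq \eta$ whenever $u, v \in K$ and $d((1-\alpha)u + \alpha v) \leq 1$. Then $\norm{\bfx - \bfy}^2 \leq 2D\eta - \eta^2$ whenever $\bfx, \bfy \in \K$ and $d((1-\alpha)\bfx + \alpha \bfy) \leq 1$.
\end{lemma}

\begin{proof}
A contraction of $K$ toward $o$ multiplies lengths and depths by the same factor. The hypothesis therefore gives
\begin{equation} \label{eq:homothety}
\norm{u - v} \leq \eta \max\big\{ 1, \, d((1-\alpha)u + \alpha v) \big\} \qquad \text{for all } u, v \in K.
\end{equation}
As $K$ is symmetric, \eqref{eq:homothety} also holds for the depth defined by any rearrangement of $g$. For $\kappa \geq 0$, define
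\[ \Psi(\kappa) = \max_{\bfx, \bfy \in \K} \Big\{ \norm{\bfx - \bfy}^2 - \kappa \, d\big((1-\alpha)\bfx + \alpha \bfy\big) \Big\}. \]
This function is convex, nonincreasing, and Lipschitz, and $\Psi(0) \leq D^2$.

\gap
\emph{Step 1.} Fix $\kappa > 0$ and a maximizing pair $\bfx, \bfy$. Put $\bfz = (1-\alpha)\bfx + \alpha \bfy$, $H = d(\bfz)$, and $\ell = \eta \max\{1, H\}$. We claim that
\begin{equation} \label{eq:maximizer}
\Psi(\kappa) \leq \ell^2.
\end{equation}
Let $\tau = \kappa \alpha(1-\alpha)$ and $\bfa = \tau \hat{g} - 2\bfz$. The partial gradients of the objective at $(\bfx, \bfy)$ are $(2\bfx + \bfa)/\alpha$ and $(2\bfy + \bfa)/(1-\alpha)$. By Proposition \ref{prop:commutation}, both $\bfx$ and $\bfy$ operator commute with $\bfa$. Write $\bfa = \sum_j \nu_j \bfc_j$ with distinct $\nu_j$. Then $\bfx$, $\bfy$, $\bfz$ are sums of components $\bfx_j, \bfy_j, \bfz_j \in \V(\bfc_j, 1)$, and $\bfz_j = (1-\alpha)\bfx_j + \alpha \bfy_j$.

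Let $u, v, w \in \Rn$ list the eigenvalues of $\bfx_j$, $\bfy_j$, $\bfz_j$ in $\V(\bfc_j, 1)$, block after block, in decreasing order within each block. These are rearrangements of $\lambda(\bfx)$, $\lambda(\bfy)$, $\lambda(\bfz)$, so they belong to $K$. The element $\hat{g} = (2\bfz + \bfa)/\tau$ is diagonal in the Jordan frame assembled from frames of the $\bfz_j$. Its coordinate vector $g'$ in that frame is a rearrangement of $g$, and $2w - \tau g'$ is constant on each block. The depth $d' = M - \ip{g'}{\cdot}$ is nonnegative on $K$ and satisfies $d'(w) = H$.

Define $u'$ and $v'$ by
\[ w = (1-\alpha)u + \alpha v' = (1-\alpha)u' + \alpha v. \]
Proposition \ref{prop:lidskii}, applied in each block, gives $v' \prec v$ and $u' \prec u$. Hence $u', v' \in K$. By \eqref{eq:homothety} for $d'$, both $\norm{u - v'}$ and $\norm{u' - v}$ are at most $\ell$. Equivalently,
\[ \norm{u - w} \leq \alpha \ell \quad \text{and} \quad \norm{v - w} \leq (1-\alpha)\ell. \]
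Let $m = (1-\alpha)u + \alpha v \in K$. By linearity of the trace, the entries of $m - w$ sum to zero on each block. Thus
\[ 2\ip{w}{m - w} = \tau \ip{g'}{m - w} = \tau \big( H - d'(m) \big) \leq \tau H. \]
It follows that
\begin{align*}
\alpha(1-\alpha)\norm{\bfx - \bfy}^2 &= (1-\alpha)\norm{u}^2 + \alpha \norm{v}^2 - \norm{w}^2 \\
&= (1-\alpha)\norm{u - w}^2 + \alpha \norm{v - w}^2 + 2\ip{w}{m - w} \\
&\leq \alpha(1-\alpha) \big( \ell^2 + \kappa H \big),
\end{align*}
which is \eqref{eq:maximizer}.

\gap
\emph{Step 2.} Let $\kappa_0 = 2\eta(D - \eta)$, and suppose that $\Psi(\kappa_0) > \eta^2$. Then $\Psi > \eta^2$ on $[0, \kappa_0]$, so $\sqrt{\Psi}$ is Lipschitz there. At each $\kappa \in (0, \kappa_0)$ where $\Psi$ is differentiable, a maximizing pair gives an affine minorant of $\Psi$ that touches it at $\kappa$. Hence $\Psi'(\kappa) = -H$. Moreover, \eqref{eq:maximizer} forces $H > 1$ and $\sqrt{\Psi(\kappa)} \leq \eta H$. Therefore
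\[ \big( \sqrt{\Psi} \big)'(\kappa) = -\frac{H}{2\sqrt{\Psi(\kappa)}} \leq -\frac{1}{2\eta} \]
almost everywhere on $[0, \kappa_0]$. Integration gives $\sqrt{\Psi(\kappa_0)} \leq D - \kappa_0/(2\eta) = \eta$, a contradiction.

So $\Psi(\kappa_0) \leq \eta^2$. For $\bfx, \bfy$ as in the statement, we conclude that $\norm{\bfx - \bfy}^2 \leq \Psi(\kappa_0) + \kappa_0 \leq 2D\eta - \eta^2$.
\end{proof}

Lemma \ref{lem:power} suggests comparing chords through the quantity $\alpha(1-\alpha)t^2$, which also drives the proof of \cite[Theorem 3.12]{jeong}. For a modulus $\omega$, define
\[ \omega^{\flat}(\alpha, t) = \inf \set{\omega(\beta, s)}{0 < \beta \leq \alpha, \ s > 0, \ \beta(1-\beta)s^2 \geq \alpha(1-\alpha)t^2}. \]
Every admissible pair $(\beta, s)$ has $s \geq t$.

\begin{theorem} \label{thm:transfer}
Let $f$ be a symmetric quasiconvex function on a convex symmetric set $Q \subseteq \Rn$, and let $G = f \circ \lambda$ on $C = \lambda^{-1}(Q)$.
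\begin{itemize}
\item[$(i)$] For all $\alpha$ and $t > 0$,
\[ \omega_f^{\flat}\big(\alpha, t/\sqrt{6}\big) \leq \omega_G(\alpha, t) \leq \omega_f(\alpha, t). \]
\item[$(ii)$] If $\diam Q \leq D < \infty$, then, for all $\alpha$ and $0 < t \leq D$,
\[ \omega_G(\alpha, t) \geq \omega_f\big(\alpha, \, D - \sqrt{D^2 - t^2}\big). \]
\end{itemize}
\end{theorem}

\begin{proof}
The function $G$ is quasiconvex by \cite[Theorem 41]{baes}; see also \cite[Theorem 3.3]{jeong}. The map $u \mapsto \hat{u}$ is a linear isometry with $G(\hat{u}) = f(u)$, which gives $\omega_G \leq \omega_f$.

For the lower bounds, take $\bfx, \bfy \in C$ with $\norm{\bfx - \bfy} \geq t$. Put $\bfz = (1-\alpha)\bfx + \alpha \bfy$ and $z = \lambda(\bfz)$, and choose the Jordan frame so that $\bfz = \hat{z}$. Let $K \subseteq Q$ be the convex hull of all rearrangements of $\lambda(\bfx)$ and $\lambda(\bfy)$. Then $z \in K$, and $f \leq T := \max\{G(\bfx), G(\bfy)\}$ on $K$.

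In each part, we choose a compact set $S \subseteq K$ and show that $z \in \conv S$. Quasiconvexity then gives $G(\bfz) = f(z) \leq \sup_S f$. If $z \notin \conv S$, strict separation and a rescaling provide $g \in \Rn$ whose depth satisfies
\begin{equation} \label{eq:separation}
d(\bfz) = d(z) \leq 1 < d(w) \qquad \text{for all } w \in S.
\end{equation}
If $S$ is empty, $g = 0$ does the same. So it suffices to refute \eqref{eq:separation}.

\gap
$(i)$ Put $\rho = \alpha(1-\alpha)t^2/6$ and
\[ S = \set{(1-\beta)u + \beta v}{u, v \in K, \ 0 \leq \beta \leq \alpha, \ \beta(1-\beta)\norm{u - v}^2 \geq \rho}. \]
On $S$ we have $f \leq T - \omega_f^{\flat}(\alpha, t/\sqrt{6})$. Under \eqref{eq:separation}, Lemma \ref{lem:power} applies and gives $\norm{\bfx - \bfy} < t$, a contradiction.

\gap
$(ii)$ Put $\eta_0 = D - \sqrt{D^2 - t^2}$ and
\[ S = \set{(1-\alpha)u + \alpha v}{u, v \in K, \ \norm{u - v} \geq \eta_0}. \]
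On $S$ we have $f \leq T - \omega_f(\alpha, \eta_0)$. Under \eqref{eq:separation}, compactness shows that the hypothesis of Lemma \ref{lem:length} holds for some $\eta \in (0, \eta_0)$. Then $t^2 \leq 2D\eta - \eta^2 < 2D\eta_0 - \eta_0^2 = t^2$, again a contradiction.
\end{proof}

\begin{corollary} \label{cor:types}
Let $f$, $Q$, and $G$ be as in Theorem \ref{thm:transfer}.
\begin{itemize}
\item[$(i)$] If $f$ is of type $(\theta, p)$ with constant $\mu$ and $p \geq 2\theta$, then $G$ is of type $(\theta, p)$ with constant $6^{-p/2}\mu$.
\item[$(ii)$] If $f$ is of type $(\theta, p)$ with constant $\mu$, $p < 2\theta$, and $\diam Q \leq D$ with $0 < D < \infty$, then $G$ is of type $(\theta, 2\theta)$ with constant $6^{-\theta} D^{p - 2\theta} \mu$.
\item[$(iii)$] If $Q$ is bounded, then $G$ is uniformly (mid)quasiconvex if and only if $f$ is.
\end{itemize}
\end{corollary}

\begin{proof}
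Each pair $(\beta, s)$ admissible for $\omega_f^{\flat}(\alpha, t/\sqrt{6})$ satisfies
\[ [\beta(1-\beta)]^{\theta} s^p \geq \big[ \alpha(1-\alpha)t^2/6 \big]^{\theta} s^{p - 2\theta}. \]
For $(i)$, use $s \geq t/\sqrt{6}$. For $(ii)$, note that $\omega_f(\beta, s) = \infty$ unless $s \leq D$. Part $(iii)$ follows from Theorem \ref{thm:transfer}$(ii)$ and $\omega_G \leq \omega_f$.
\end{proof}

\section{Limits of the transfer principles}

In this section, $\V$ is nonassociative, so $n \geq 2$. We always write $G = f \circ \lambda$. The examples rest on the following fact: a short chord joining two elements with the same eigenvalues corresponds to a long chord in $\Rn$, divided close to one end.

\begin{lemma} \label{lem:rotation}
Let $0 < t \leq D$ and $r = D/\sqrt{2}$, and define $a \in (0, \frac12]$ by
\begin{equation} \label{eq:a}
a(1-a)D^2 = \alpha(1-\alpha)t^2.
\end{equation}
There exist $\bfx, \bfy \in \V$ with $\norm{\bfx - \bfy} = t$ such that
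\[ \lambda(\bfx) = \lambda(\bfy) = r b_1 \quad \text{and} \quad \lambda\big((1-\alpha)\bfx + \alpha \bfy\big) = r\big((1-a)b_1 + a b_2\big). \]
\end{lemma}

\begin{proof}
The algebra has a simple ideal of rank at least two. By \cite[Chapter IV]{faraut-koranyi}, there are orthogonal primitive idempotents $\bfe_1, \bfe_2$ and an element $\bfw$ with $\bfe_1 \circ \bfw = \bfe_2 \circ \bfw = \bfw/2$ and $\bfw^2 = \bfe_1 + \bfe_2$. Their span is a copy of the algebra $\mathcal{S}^2$ of real symmetric $2 \times 2$ matrices, with the same trace. The eigenvalues in $\V$ of such a matrix are its own two eigenvalues and $n - 2$ zeros.

Let $\bfx$ and $\bfy$ be $r$ times the projections onto two lines whose angle has sine $t/D$. Then $\norm{\bfx - \bfy} = t$. The matrix $(1-\alpha)\bfx + \alpha \bfy$ has trace $r$ and squared norm $r^2 - \alpha(1-\alpha)t^2$. By \eqref{eq:a}, its eigenvalues are $r(1-a)$ and $ra$.
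\end{proof}

\subsection{Extremal functions on a simplex}

Let $\Delta_D = \conv\{r b_1, \ldots, r b_n\}$ with $r = D/\sqrt{2}$. This simplex has diameter $D$, and each of its edges is isometric to $[0, D]$.

\begin{lemma} \label{lem:edges}
Let $\psi : [0, D] \to \R$ be bounded and quasiconvex, with $\psi(s) = \psi(D - s)$ for all $s$. Let $h : \Rn \to \R$ be continuous and quasiconvex. Then there is a symmetric quasiconvex $f : \Delta_D \to \R$ that equals $\psi$ on every edge and satisfies $\omega_f \geq \min\{\omega_{\psi}, \omega_h\}$. Moreover, for $0 < t \leq D$ and $a$ as in \eqref{eq:a},
\[ \omega_G(\alpha, t) \leq \psi(0) - \psi(aD). \]
\end{lemma}

\begin{proof}
Put $\tilde{h}(u) = \max_P h(Pu) - c$, where $P$ ranges over the permutation matrices and $c$ is so large that $\tilde{h} \leq \inf \psi$ on $\Delta_D$. By \eqref{eq:sup}, $\omega_{\tilde{h}} \geq \omega_h$. Let $f$ equal $\psi$ on the edges and $\tilde{h}$ elsewhere. Then $f$ is symmetric and $f \geq \tilde{h}$.

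Let $u, v \in \Delta_D$ with $\norm{u - v} \geq t$, and let $w = (1-\alpha)u + \alpha v$. If $w$ lies on an edge, then $u$ and $v$ lie on the same edge, so $f(w) \leq \max\{f(u), f(v)\} - \omega_{\psi}(\alpha, t)$. Otherwise,
\[ f(w) = \tilde{h}(w) \leq \max\{\tilde{h}(u), \tilde{h}(v)\} - \omega_h(\alpha, t) \leq \max\{f(u), f(v)\} - \omega_h(\alpha, t). \]
This proves the assertions on $f$. The bound on $\omega_G$ follows from Lemma \ref{lem:rotation}.
\end{proof}

\begin{theorem} \label{thm:sharp}
Let $\V$ be nonassociative.
\begin{itemize}
\item[$(i)$] For each $D > 0$ and $p \geq 2$, there is a symmetric quasiconvex $f : \Delta_D \to \R$ such that
\[ \delta_f(t) = t^p \quad \text{and} \quad \delta_G(t) = \big( D - \sqrt{D^2 - t^2} \big)^p \qquad \text{for all } t \in (0, D]. \]
Thus equality holds in Theorem \ref{thm:transfer}$(ii)$ for $\alpha = \frac12$ and all $t \in (0, D]$.
\item[$(ii)$] Let $h : \Rn \to \R$ be continuous and quasiconvex, and fix $\alpha$, $t > 0$, and $\varepsilon > 0$. There exist $D \geq t$ and a symmetric quasiconvex $f : \Delta_D \to \R$ such that $\omega_f \geq \omega_h$ everywhere, while
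\[ \omega_G(\alpha, t) \leq \omega_h^{\flat}(\alpha, t) + \varepsilon. \]
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Apply Lemma \ref{lem:edges} to $\psi(s) = -(2\min\{s, D - s\})^p$ and $h(u) = \norm{2u}^p$. By \eqref{eq:clarkson}, $\delta_h(t) \geq t^p$. Consider a subinterval of $[0, D]$ of length $\ell$ whose midpoint is at distance $s$ from $\{0, D\}$. One of its endpoints is at distance $s - \ell/2$ from $\{0, D\}$. The value of $\psi$ there exceeds the value at the midpoint by $(2s)^p - (2s - \ell)^p \geq \ell^p$. Hence $\delta_{\psi}(t) \geq t^p$, and so $\delta_f(t) \geq t^p$. The interval $[0, t]$ gives equality.

For $\alpha = \frac12$, equation \eqref{eq:a} reads $2aD = D - \sqrt{D^2 - t^2}$. Lemma \ref{lem:edges} gives $\delta_G(t) \leq (2aD)^p$, and Theorem \ref{thm:transfer}$(ii)$ gives the reverse inequality.

\gap
$(ii)$ By the definition of $\omega_h^{\flat}$, there are $\beta \in (0, \alpha]$ and $u, v \in \Rn$ such that $D = \norm{u - v}$ satisfies $\beta(1-\beta)D^2 \geq \alpha(1-\alpha)t^2$ and
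\[ \max\{h(u), h(v)\} - h\big((1-\beta)u + \beta v\big) \leq \omega_h^{\flat}(\alpha, t) + \varepsilon. \]
Then $D \geq t$, and the number $a$ in \eqref{eq:a} is at most $\beta$. For $s \in [0, 1]$, put
\[ \psi(sD) = \max\big\{ h\big((1-s)u + sv\big), \, h\big(su + (1-s)v\big) \big\}. \]
By \eqref{eq:sup}, $\psi$ is quasiconvex and $\omega_{\psi} \geq \omega_h$. Being symmetric about $D/2$, it is nonincreasing on $[0, D/2]$. Lemma \ref{lem:edges} now gives $f$ with $\omega_f \geq \omega_h$ and
\[ \omega_G(\alpha, t) \leq \psi(0) - \psi(aD) \leq \psi(0) - \psi(\beta D) \leq \omega_h^{\flat}(\alpha, t) + \varepsilon. \qedhere \]
\end{proof}

For $p = 2$, part $(i)$ gives $\delta_f(t) = t^2$ but $\delta_G(t) \sim t^4/(4D^2)$ as $t \to 0$. Part $(ii)$ and Theorem \ref{thm:transfer}$(i)$ show that the infimum of $\omega_G(\alpha, t)$, over all convex symmetric domains and all symmetric quasiconvex $f$ with $\omega_f \geq \omega_h$, lies between $\omega_h^{\flat}(\alpha, t/\sqrt{6})$ and $\omega_h^{\flat}(\alpha, t)$.

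\begin{example} \label{ex:constant}
The constant $\sqrt{6}$ in Theorem \ref{thm:transfer}$(i)$ cannot be replaced by any number below $\sqrt{2}$. Take $\V = \mathcal{S}^2$, and use the coordinates $\chi = (u_1 + u_2)/\sqrt{2}$ and $\zeta = (u_1 - u_2)/\sqrt{2}$ on $\R^2$. Let $R \geq 4$, $\varepsilon = 1/(2R)$, and $Q = \{|\chi| \leq 1, \ |\zeta| \leq R\}$. Put $f(u) = \norm{u}^2 - R^2 - 1$ if $|\zeta| \leq R - \varepsilon$, and $f(u) = 0$ otherwise. This function is symmetric and quasiconvex.

Let $w = (1-\beta)u + \beta v$ with $u, v \in Q$ and $\beta \in (0, 1)$, and put $\rho = \beta(1-\beta)\norm{u - v}^2$. If $|\zeta(w)| \leq R - \varepsilon$, then $\max\{f(u), f(v)\} - f(w) \geq \rho$. Otherwise, by symmetry and relabeling, we may assume that $\zeta(w) > R - \varepsilon$ and $s = \zeta(u) - \zeta(v) \geq 0$. Then $\beta s \leq \varepsilon$ and $\rho \leq 4\beta(1-\beta) + \varepsilon s$. Treating $s \leq \sqrt{R}$ and $\sqrt{R} < s \leq 2R$ separately gives $\rho \leq 1 + R^{-1/2}$. Hence $\omega_f^{\flat}(\frac12, t) > 0$ whenever $t^2/4 > 1 + R^{-1/2}$.

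On the other hand, $\lambda^{-1}(Q)$ is a cylinder of height $2$ and radius $R$, and $G$ vanishes at distance greater than $R - \varepsilon$ from its axis. Chords joining the two rims show that $\delta_G(t) = 0$ whenever $t^2/4 < 1 + R^2 - (R - \varepsilon)^2 = 2 - \varepsilon^2$. The claim follows by letting $R \to \infty$.
\end{example}

\subsection{Continuous examples on the whole space}

The functions above have bounded domains and may be discontinuous. We now show that neither feature causes the loss.

\begin{lemma} \label{lem:block}
Let $p \geq 2$ and $1 \leq \theta \leq p$. There are constants $c, A > 0$ and symmetric quasiconvex functions $f_{\eta} : \Rn \to \R$, $\eta \in [0, 1]$, jointly continuous in $(\eta, u)$, with the following properties.
\begin{itemize}
\item[$(a)$] $\omega_{f_{\eta}}(\alpha, t) \geq c \alpha^{\theta} t^p$. If $\theta = p = 2$, then also $\omega_{f_{\eta}}(\alpha, t) \geq c \alpha t \min\{t, \eta\}$.
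\item[$(b)$] $f_{\eta}(b_1) = 0$, $f_{\eta}(0) \leq -1$, and $f_{\eta}(u) \leq A(1 + \norm{u}^p)$ for all $u$.
\item[$(c)$] $f_{\eta}((1-a)b_1 + a b_2) \geq -A\big( (\eta + a)^{\theta} - \eta^{\theta} \big)$ for $a \in [0, 1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Below, $c$ denotes positive constants depending only on $\theta$ and $p$. Let $\gamma = 2 + 2^{p/2}$, and define
\[ L(w) = -\gamma w_1, \qquad h(w) = \norm{w} + \norm{w}^p - L(w), \qquad q(w) = 4L(w)^2 - \norm{w}^2. \]
The closed convex set $B = \{h \leq 0\}$ contains $0$, $-b_1$, and every $b_j - b_1$. It lies in the ball of radius $\gamma$ and in the convex cone $\Gamma = \set{w}{\norm{w} \leq L(w)}$. On $\Gamma$, we have $3L^2 \leq q \leq 4L^2$.

\gap
\emph{Step 1: an estimate on the cone.} Let $u, v \in \Gamma$, $t = \norm{u - v} > 0$, and $w = (1-\alpha)u + \alpha v$. Then $\ell := L(w) \geq \alpha(\norm{u} + \norm{v}) \geq \alpha t$. We claim that
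\begin{equation} \label{eq:q}
q(w) - \min\{q(u), q(v)\} \geq \tfrac14 \alpha t \min\{t, \ell\}.
\end{equation}
If $|L(u - v)| \leq t/3$, then $q(u - v) \leq -5t^2/9$, and \eqref{eq:q} follows from the identity
\[ q(w) = (1-\alpha)q(u) + \alpha q(v) - \alpha(1-\alpha)q(u - v). \]
Otherwise, let $u_0 \in \{u, v\}$ be the endpoint at which $L$ is smaller. Then $L(w - u_0) \geq \norm{w - u_0}/3$ and $\norm{w - u_0} \geq \alpha t$. Since $\norm{w + u_0} \leq L(w + u_0)$, we obtain
\begin{align*}
q(w) - q(u_0) &= 4L(w + u_0)L(w - u_0) - \ip{w + u_0}{w - u_0} \\
&\geq \tfrac13 L(w + u_0) \norm{w - u_0} \geq \tfrac13 \alpha t \ell.
\end{align*}
This proves \eqref{eq:q}. Using $1 - s^{\theta/2} \geq (1 - s)/2$ for $s \in [0, 1]$ and $\ell^2 \leq q(w) \leq 4\ell^2$, we deduce that
\begin{equation} \label{eq:qtheta}
q(w)^{\theta/2} - \min\{q(u), q(v)\}^{\theta/2} \geq \tfrac{1}{32} \, \alpha t \, \ell^{\theta - 2} \min\{t, \ell\}.
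\end{equation}

\gap
\emph{Step 2: a function on $B$.} For $w \in B$, put
\[ g_{\eta}(w) = q(-\eta b_1)^{\theta/2} - q(w - \eta b_1)^{\theta/2}. \]
We have $g_{\eta} \leq 0$, because $q(w + w') \geq q(w')$ for $w, w' \in \Gamma$. Apply \eqref{eq:qtheta} to chords of $B - \eta b_1 \subseteq \Gamma$. It shows that $g_{\eta}$ is quasiconvex. For these chords, $t \leq 2\gamma$ and $\max\{\alpha t, \eta\} \leq \ell \leq \gamma^2 + \gamma$.

If $t \geq \ell$, the right side of \eqref{eq:qtheta} is at least $c(\alpha t)^{\theta}$. If $t < \ell$, it is at least $c\alpha t^{\theta}$ when $\theta \geq 2$, and at least $c \alpha t^2$ when $\theta < 2$. Since $t$ is bounded and $p \geq \max\{2, \theta\}$, it is at least $c\alpha^{\theta} t^p$ in all cases. For $\theta = 2$, it is also at least $c \alpha t \min\{t, \eta\}$.

Let $\Omega(\alpha, t)$ denote $\alpha^{\theta} t^p$ or, if $\theta = p = 2$, either that function or $\alpha t \min\{t, \eta\}$. In each case, $\Omega$ is nondecreasing in $t$, $\Omega(\alpha, t) \leq \alpha t^p$, and $\Omega(\alpha, t/2) \geq 2^{-p}\Omega(\alpha, t)$. We have shown that $\omega_{g_{\eta}} \geq c\,\Omega$. By \eqref{eq:clarkson}, $\omega_h(\alpha, t) \geq 2^{1-p}\alpha t^p$.

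\gap
\emph{Step 3: extension to $\Rn$.} Let $F_{\eta} = \max\{h, g_{\eta}\}$ on $B$, and $F_{\eta} = h$ outside $B$. Then
\[ h \leq F_{\eta} \leq \max\{h, 0\}. \]
The two formulas agree on the boundary of $B$, so $F_{\eta}(w)$ is jointly continuous. For $s \geq 0$, the set $\{F_{\eta} \leq s\}$ equals $\{h \leq s\}$. For $s < 0$, it is a sublevel set of $\max\{h, g_{\eta}\}$ in $B$. Thus $F_{\eta}$ is quasiconvex.

Let $u, v \in \Rn$, $t = \norm{u - v} > 0$, and $w = (1-\alpha)u + \alpha v$. Put $u' = (u + w)/2$ and $v' = (v + w)/2$, so that $w = (1-\alpha)u' + \alpha v'$. If $u', v' \in B$, then Step 2 and quasiconvexity give
\[ F_{\eta}(w) \leq \max\{F_{\eta}(u'), F_{\eta}(v')\} - c\,\Omega(\alpha, t/2) \leq \max\{F_{\eta}(u), F_{\eta}(v)\} - 2^{-p}c\,\Omega(\alpha, t). \]
Otherwise, $h(w') > 0$ for some $w' \in \{u', v'\}$. Both $w$ and $w'$ are convex combinations of $u$ and $v$ with both weights at least $\alpha/2$. Hence
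\[ F_{\eta}(w) \leq \max\{h(w), h(w')\} \leq \max\{F_{\eta}(u), F_{\eta}(v)\} - 2^{-p}\alpha t^p. \]
Therefore $\omega_{F_{\eta}} \geq c\,\Omega$.

\gap
\emph{Step 4: symmetrization.} Define $f_{\eta}(u) = \max_P F_{\eta}(Pu - b_1)$, where $P$ ranges over the permutation matrices. Property $(a)$ follows from \eqref{eq:sup}. Since $F_{\eta}(0) = 0$ and $b_j - b_1 \in B$, we have $f_{\eta}(b_1) = 0$. Also,
\[ f_{\eta}(0) = \max\big\{ 2 - \gamma, \ (4\gamma^2 - 1)^{\theta/2}\big( \eta^{\theta} - (1 + \eta)^{\theta} \big) \big\} \leq -1. \]
The growth bound in $(b)$ follows from $F_{\eta} \leq \max\{h, 0\}$. Finally, $w = a(b_2 - b_1)$ belongs to $B$ and satisfies $q(w - \eta b_1) \leq (4\gamma^2 - 1)(\eta + a)^2$. As $f_{\eta}(b_1 + w) \geq g_{\eta}(w)$, this proves $(c)$.
\end{proof}

\begin{theorem} \label{thm:failure}
Let $\V$ be nonassociative, $p \geq 2$, and $p/2 < \theta \leq p$.
\begin{itemize}
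\item[$(i)$] There is a continuous symmetric $f : \Rn \to \R$ of type $(\theta, p)$ such that the restriction of $G$ to the closed unit ball is of type $(\theta', p')$ only if $\theta' \geq \theta$ and $p' \geq 2\theta$. Thus both exponents in Corollary \ref{cor:types}$(ii)$ are optimal for these $\theta$ and $p$.
\item[$(ii)$] There is a continuous symmetric $f : \Rn \to \R$ of type $(\theta, p)$ such that $\omega_G(\alpha, t) = 0$ for all $\alpha$ and $t$. If $\theta = p = 2$, then $f$ can be chosen to satisfy, in addition, $\omega_f(\alpha, t) \geq c \alpha \min\{t^2, t\}$ for some $c > 0$. This $f$ is uniformly quasiconvex, while $G$ is not even uniformly midquasiconvex.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Take $f = f_0$ from Lemma \ref{lem:block}, and apply Lemma \ref{lem:rotation} with $D = \sqrt{2}$ and $t \leq \sqrt{2}$. The points $\bfx, \bfy$ have norm one, and $a \leq \alpha t^2$ by \eqref{eq:a}. Properties $(b)$ and $(c)$ give
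\[ \max\{G(\bfx), G(\bfy)\} - G\big((1-\alpha)\bfx + \alpha \bfy\big) \leq A \alpha^{\theta} t^{2\theta}. \]
Letting $\alpha \to 0$ and $t \to 0$ separately proves the claim.

\gap
$(ii)$ We place rescaled copies of $f_{\eta}$ at a sequence of scales. If $\theta = p = 2$, let $\sigma = 5/2$. Otherwise, choose any $\sigma \in (p, 2\theta)$. By $(b)$ and joint continuity, there is $\Lambda > 1$ such that
\[ (2A + 1)\Lambda^{p - \sigma} \leq \tfrac14 \qquad \text{and} \qquad f_{\eta}(u) \leq -\tfrac12 \quad \text{for } \norm{u} \leq 1/\Lambda, \ \eta \in [0, 1]. \]
For $k \geq 0$, put $R_k = \Lambda^k$. Let $\eta_k = 1/R_k$ if $\theta = p = 2$, and $\eta_k = 0$ otherwise. Define
\[ \phi_k(u) = R_k^{\sigma} \Big( \tfrac14 + f_{\eta_k}(u/R_k) \Big) \quad \text{and} \quad f = \sup_{k \geq 0} \phi_k. \]
We have $\phi_k \leq -R_k^{\sigma}/4$ on the ball of radius $R_k/\Lambda$. So $f$ is locally a maximum of finitely many $\phi_k$, and hence is finite and continuous. It is clearly symmetric. Since $\omega_{\phi_k}(\alpha, t) = R_k^{\sigma} \omega_{f_{\eta_k}}(\alpha, t/R_k)$ and $\sigma > p$, property $(a)$ and \eqref{eq:sup} give $\omega_f(\alpha, t) \geq c\alpha^{\theta} t^p$. When $\theta = p = 2$, they also give $\omega_f(\alpha, t) \geq c \alpha t \min\{t, 1\}$.

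Next we compute $f(R_k b_1)$. For $j > k$, we have $\phi_j(R_k b_1) < 0$. For $j < k$, property $(b)$ gives
\[ \phi_j(R_k b_1) \leq (2A + 1) R_j^{\sigma} (R_k/R_j)^p \leq (2A + 1)\Lambda^{p - \sigma} R_k^{\sigma} \leq R_k^{\sigma}/4. \]
Thus $f(R_k b_1) = \phi_k(R_k b_1) = R_k^{\sigma}/4$.

Fix $\alpha$ and $t$, and apply Lemma \ref{lem:rotation} with $D = \sqrt{2} R_k$ for large $k$. Then $a \leq t^2/R_k^2$. From $f \geq \phi_k$ and $(c)$, we obtain
\[ \omega_G(\alpha, t) \leq A R_k^{\sigma} \Big( \big( \eta_k + t^2/R_k^2 \big)^{\theta} - \eta_k^{\theta} \Big). \]
The right side is $O(R_k^{-1/2})$ if $\theta = p = 2$, and $O(R_k^{\sigma - 2\theta})$ otherwise. Letting $k \to \infty$ gives $\omega_G(\alpha, t) = 0$.
\end{proof}

Corollary \ref{cor:types}$(i)$ and Theorem \ref{thm:failure} together give the following classification.

\begin{corollary} \label{cor:classification}
Let $\V$ be nonassociative, $p \geq 2$, and $1 \leq \theta \leq p$. The following are equivalent:
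\begin{itemize}
\item[$(a)$] $f \circ \lambda$ is of type $(\theta, p)$ for every symmetric $f$ of type $(\theta, p)$ on a convex symmetric set,
\item[$(b)$] $f \circ \lambda$ is uniformly midquasiconvex for every continuous symmetric $f : \Rn \to \R$ of type $(\theta, p)$,
\item[$(c)$] $p \geq 2\theta$.
\end{itemize}
\end{corollary}

For $p = 2$, only $\theta = 1$ remains. Thus the weight $\alpha(1-\alpha)$ in the transfer principle for strong quasiconvexity \cite[Theorem 3.12]{jeong} cannot be raised to any power $\theta \in (1, 2]$, even at the cost of a constant factor.

\section{Concluding remarks}

We obtained a sharp bound for the midpoint modulus of a quasiconvex spectral function on a bounded domain. We also identified the power types that transfer on arbitrary convex symmetric domains, in the range $p \geq 2$ and $1 \leq \theta \leq p$. The obstruction is already present in $\mathcal{S}^2$, and the lower bounds do not deteriorate as the rank grows.

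\gap
Two questions remain. The first concerns constants. By Example \ref{ex:constant}, the best constant in Theorem \ref{thm:transfer}$(i)$ lies between $\sqrt{2}$ and $\sqrt{6}$, and we have not determined it. Likewise, the factor $6^{-p/2}$ in Corollary \ref{cor:types}$(i)$ is not claimed to be optimal, and for type $(1, 2)$ it can be removed by \cite[Theorem 3.12]{jeong}. The second concerns regularity. Our continuous examples are built from maxima and are not smooth. It would be interesting to know how much smoothness of $f$ prevents the doubling of the midpoint exponent on compact sets.

\end{document}
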